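\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Inner}{Inner}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\bf Wasserstein Barycenters over Networks\\
with Optimal Dependence of the Rounds on the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

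\begin{document}
\maketitle

\begin{abstract}
We study how many communication rounds the agents of a network of diameter $D$ need to compute the Wasserstein barycenter of their distributions on $n$ points, when a message carries $n$ numbers of logarithmic length. For costs in $[0,1]$, regularization $\gamma\ge0$ and accuracy $\varepsilon$, let $\kappa=1/(\varepsilon\max\{\varepsilon,\gamma\})$. The bounds known for accelerated methods are of order $D\sqrt\kappa$ or larger. We give a randomized algorithm that reaches exact consensus and duality gap $\varepsilon$ in $\widetilde O(D+D^{2/3}\kappa^{1/3})$ rounds, which is $\widetilde O(D+(D/\varepsilon)^{2/3})$ without regularization. We also prove that no algorithm improves the exponent of $\kappa$, even on networks of diameter three.
\end{abstract}

\section{Introduction}

The Wasserstein barycenter (WB) of a family of probability distributions minimizes the average optimal transport cost to the members of the family~\cite{AC}. It is often computed on a fixed support of $n$ points, after adding an entropy term with weight $\gamma$~\cite{Cuturi,CD}. When the distributions belong to $m$ agents that can talk only to their neighbors in a graph, the main measure of cost is the number of communication rounds. Throughout, transport costs lie in $[0,1]$, the accuracy $\varepsilon\in(0,1)$ refers to the average of the agents' objectives, $D$ is the diameter of the graph, and
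\[
\kappa\triangleq\frac{1}{\varepsilon\max\{\varepsilon,\gamma\}}.
\]

Uribe, Dvinskikh, Dvurechensky, Gasnikov and Nedi\'c~\cite[Theorems 3 and 4]{Uribe} applied an accelerated gradient method to the dual problem. Their round counts are proportional to $1/\sqrt{\gamma\varepsilon}$ with regularization and to $1/\varepsilon$ without it. Later analyses give the explicit form $\widetilde O(\sqrt{n\chi\kappa})$, where $\chi$ is the condition number of the graph Laplacian~\cite{Kroshnin,Thesis}. The approach has been extended to continuous measures, quantized messages and time-varying graphs~\cite{DDGUN,Kraw,Yuf}, and a decentralized mirror-prox method also has the rate $1/\varepsilon$~\cite{Rogozin}. Dvinskikh and Tiapkin~\cite{DT} removed the factor $\sqrt n$ in the centralized setting. Their method couples the agents only through averages, so on a spanning tree it takes $\widetilde O(D/\varepsilon)$ rounds. Since $D=O(\sqrt\chi\log m)$~\cite{CFM}, all these bounds are at least $D\sqrt\kappa$ up to logarithms. This is also the form of the lower bound for black-box distributed methods~\cite{Scaman}. Sinkhorn-type schemes converge linearly, but their general bound on the contraction factor is exponentially close to one for small $\gamma$~\cite{Baheri}. Finally, one can ship data instead of iterates. Collecting all the distributions takes $O(m)$ rounds, and collecting enough of them for stochastic mirror descent takes $\widetilde O(D+\kappa)$ rounds.

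We show that
\[
\widetilde O\big(D+D^{2/3}\kappa^{1/3}\big)
\]
rounds suffice (Theorem~\ref{thm:main}). The bound is logarithmic in $n$ and does not depend on $m$. It improves both $D\sqrt\kappa$ and $D+\kappa$. As in~\cite{Uribe}, the output is a primal-dual pair with a small duality gap, and here the agents agree exactly. The algorithm broadcasts the distributions of a small random set of agents once, and uses them to take long proximal steps, each of which needs only a few network-wide sums. Black-box lower bounds do not apply, because one message describes an agent's whole objective. In the other direction, we prove that every algorithm with messages of this size needs $\widetilde\Omega(\kappa^{1/3})$ rounds on some network of diameter three, for all $\gamma\le 1/(4\log(1/\varepsilon))$ (Theorem~\ref{thm:lower}).

The closest earlier technique is the sample reuse framework of Jin, Karmarkar, Sidford and Wang~\cite{JKSW}. They minimize smooth Euclidean finite sums of condition number $\kappa$ with $\widetilde O(k)$ samples and $\widetilde O(\sqrt{\kappa/k})$ full gradients, and they obtain the rate $\varepsilon^{-2/3}$ for Euclidean bilinear games. Statistical preconditioning~\cite{SPAG} uses a subsample for a similar purpose. The WB objective is not smooth, and treating it in Euclidean geometry costs a power of $n$. Our upper bound rests on proving the same trade-off for $\ell_1$-Lipschitz functions on the simplex without this loss. We use Sherman's regularizer~\cite{Sherman}, which was brought to transport problems in~\cite{JST,DT}, and the gradient estimator of~\cite{SVRG} inside a proximal loop, as in~\cite{CJST}. Randomly shifted rounding as a way to reuse randomness goes back to Saks and Zhou~\cite{SZ}. The lower bound is a two-party argument in the model of Tsitsiklis and Luo~\cite{TL}. It combines the Gap-Hamming theorem~\cite{CR}, eigenvalue rigidity~\cite{GT}, and Newman's rational approximation of the sign function~\cite{Newman}.

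Section~\ref{sec:problem} describes the problem and the communication model. Section~\ref{sec:results} develops the auxiliary results, and then states the algorithm and its guarantee. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:conclusions} discusses limitations and open questions.

\medskip\noindent\textbf{Notation:}
We assume $m,n\ge2$. The probability simplex in $\R^n$ is $S_1(n)$, and $\avg_i$ means $\frac1m\sum_{i=1}^m$. Products, squares, logarithms and floors of vectors are taken entrywise. For a nonnegative vector or matrix, $H(x)=\sum_j x_j\log x_j$. We write $\KL$ for the Kullback--Leibler divergence and
\[
J(p,p')=\KL(p\|p')+\KL(p'\|p)=\ip{p-p'}{\log p-\log p'}.
\]
Pinsker's inequality, and the inequality between the logarithmic and arithmetic means, give
\begin{equation}\label{eq:J}
\|p-p'\|_1^2\le J(p,p'),\qquad
\sum_j\Big(\sqrt{p_j}-\sqrt{p'_j}\Big)^2\le\sum_j\frac{(p_j-p'_j)^2}{p_j+p'_j}\le\frac12J(p,p').
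\end{equation}
The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of logarithms of the problem parameters.

\section{Problem Statement}\label{sec:problem}

This section defines the transport cost, records the one property of it that the algorithm needs, and fixes the network model.

\subsection{Entropy Regularized Optimal Transport}

Let $M\in[0,1]^{n\times n}$ be a cost matrix. For $p,q\in S_1(n)$, let $U(p,q)$ be the set of nonnegative matrices $X$ with $X\one=p$ and $X^T\one=q$. For $\gamma\ge0$, define
\[
\W_{\gamma,q}(p)\triangleq\min_{X\in U(p,q)}\{\ip MX+\gamma H(X)\},\qquad
\W^*_{\gamma,q}(\lambda)\triangleq\max_{p\in S_1(n)}\{\ip\lambda p-\W_{\gamma,q}(p)\}.
\]
The following standard fact separates the entropy of the marginals from a Lipschitz part.

\begin{lemma}\label{lem:lip}
The function $f(p,q)\triangleq\W_{\gamma,q}(p)-\gamma H(p)-\gamma H(q)$ is convex in $p$, and is $\frac12$-Lipschitz in each argument with respect to the $1$-norm.
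\end{lemma}

\begin{proof}
We have $f(p,q)=\min_{X\in U(p,q)}\{\ip MX+\gamma\KL(X\|pq^T)\}$. The objective and the constraints are jointly convex in $(X,p)$, which gives convexity. Given $p'$, choose a stochastic matrix $P$ with $P^Tp=p'$ that moves only the mass $\frac12\|p-p'\|_1$. If $X\in U(p,q)$, then $P^TX\in U(p',q)$. The linear cost grows by at most the mass moved, and $\KL(P^TX\|p'q^T)\le\KL(X\|pq^T)$ by data processing. The argument for $q$ is the same.
\end{proof}

\subsection{Barycenters over a Network}

Agent $i\in\{1,\dots,m\}$ holds $q_i\in S_1(n)$. The agents want to minimize
\[
F_\gamma(p)\triangleq\avg_i\W_{\gamma,q_i}(p)
\]
over $S_1(n)$. For dual vectors $\lambda^1,\dots,\lambda^m$ with $\sum_i\lambda^i=0$, weak duality gives
\begin{equation}\label{eq:gap}
F_\gamma(p)-\min F_\gamma\ \le\ \gap(p,\lambda)\triangleq\avg_i\big[\W_{\gamma,q_i}(p)+\W^*_{\gamma,q_i}(\lambda^i)\big].
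\end{equation}
This is the duality gap of~\cite{Uribe} divided by $m$.

The agents are the nodes of a fixed connected undirected graph of diameter $D$. Each agent knows its label, its neighbors, $m$, $M$, $\gamma$, the accuracy $\varepsilon$ and a failure probability $\delta\in(0,1)$. In one round it may send one message of $\widetilde O(n)$ bits to each neighbor. We count only rounds. Local computations, including the solution of convex programs, are exact and free.

We use three standard primitives~\cite{Peleg}. A breadth-first tree rooted at agent $1$ can be built, and its depth announced, in $O(D)$ rounds. On this tree, the sum of the agents' integer vectors can be made known to everyone in $O(D)$ rounds. Any $k$ messages, wherever they start, can be delivered to everyone in $O(D+k)$ rounds by pipelining. The depth of the tree lies in $[D/2,D]$, so the algorithm may use it in place of $D$; this changes only constants.

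\section{Algorithm and Results}\label{sec:results}

We first describe a proximal method whose steps can be made long. We then show how to carry out one step from a sample of agents. Finally, we show that a single sample serves for all the steps.

\subsection{Proximal Approach for Lipschitz Functions on the Simplex}

Let $f_i=f(\cdot,q_i)$, $\mathcal B=[-1,1]^n$, and $\phi_i(y)=\max_{x\in S_1(n)}\{\ip yx-f_i(x)\}$. By the minimax theorem and Lemma~\ref{lem:lip},
\[
\max_{y\in\mathcal B}\{\ip yp-\phi_i(y)\}=\min_{x\in S_1(n)}\{f_i(x)+\|p-x\|_1\}=f_i(p).
\]
Hence $\avg_if_i(p)=\max_{\mathtt y\in\mathcal B^m}\mathcal L(p,\mathtt y)$, where $\mathtt y=(y^1,\dots,y^m)$ and
\[
\mathcal L(p,\mathtt y)\triangleq\avg_i\big[\ip{y^i}p-\phi_i(y^i)\big].
\]

Fix parameters
\begin{equation}\label{eq:cond}
0<\beta\le1,\qquad \alpha\ge4\beta,\qquad 0\le\theta<1,\qquad 0<\sigma<1/n,
\end{equation}
and put $\Delta=\{p\in S_1(n):p\ge\sigma\one\}$ and $\Lambda=(\alpha+4/\beta)/\sigma$. Given a \emph{center} $z_\circ=(p_\circ,\mathtt y_\circ)\in\Delta\times\mathcal B^m$, define for $p\in\Delta$
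\begin{align}
y^i(p)&\triangleq\argmax_{y\in\mathcal B}\Big\{\ip{p+\theta\beta p_\circ y^i_\circ}{y}-\phi_i(y)-\frac\beta2\ip p{y^2}\Big\},\label{eq:y}\\
g^i(p)&\triangleq y^i(p)+\frac\beta2\big(y^i(p)^2-\theta(y^i_\circ)^2\big),\qquad \bar g(p)\triangleq\avg_ig^i(p),\nonumber\\
G(p)&\triangleq\bar g(p)+\alpha(\log p-\theta\log p_\circ).\nonumber
\end{align}
The maximizer in~\eqref{eq:y} is unique by strong concavity. Note that
\begin{equation}\label{eq:g}
\|g^i(p)\|_\infty\le\tfrac32,\qquad |g^i(p)-g^i(p')|\le2|y^i(p)-y^i(p')|\quad\text{entrywise}.
\end{equation}
The next lemma shows that $G$ is strongly monotone. The first term of the bound will later control the variance caused by sampling agents.

\begin{lemma}\label{lem:mono}
For $p,p'\in\Delta$ and $v^i=y^i(p)-y^i(p')$,
\begin{equation}\label{eq:mono}
\ip{G(p)-G(p')}{p-p'}\ge\frac\beta4\avg_i\ip{p+p'}{(v^i)^2}+\frac\alpha2J(p,p').
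\end{equation}
Moreover, $\|G(p)\|_\infty\le\Lambda$ and $\|G(p)-G(p')\|_\infty\le\Lambda\|p-p'\|_1$.
\end{lemma}

\begin{proof}
Fix $i$, and write $y=y^i(p)$, $y'=y^i(p')$, $v=y-y'$. By optimality in~\eqref{eq:y}, the vector $p+\theta\beta p_\circ y^i_\circ-\beta py$ is a subgradient at $y$ of $\phi_i$ restricted to $\mathcal B$. Monotonicity of subgradients gives $\ip{p-p'-\beta(py-p'y')}v\ge0$. Since $2(py-p'y')=(p+p')v+(p-p')(y+y')$, this reads
\begin{equation}\label{eq:coco}
\ip{p-p'}v\ge\frac\beta2\ip{p+p'}{v^2}+\frac\beta2\ip{p-p'}{y^2-y'^2}.
\end{equation}
We have $|y^2-y'^2|\le2|v|$ and $2|p-p'||v|\le\frac14(p+p')v^2+4(p-p')^2/(p+p')$ entrywise. With~\eqref{eq:J}, it follows that
\[
\ip{p-p'}{g^i(p)-g^i(p')}\ge\frac\beta2\ip{p+p'}{v^2}-2\beta\ip{|p-p'|}{|v|}
\ge\frac\beta4\ip{p+p'}{v^2}-2\beta J(p,p').
\]
Average over $i$, add $\alpha J(p,p')$, and use $\alpha\ge4\beta$ to get~\eqref{eq:mono}.

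Inequality~\eqref{eq:coco} also gives $\beta\sigma\|v\|_\infty^2\le2\|p-p'\|_1\|v\|_\infty$. By~\eqref{eq:g}, each $g^i$ therefore has Lipschitz constant at most $4/(\beta\sigma)$. The logarithm has Lipschitz constant at most $1/\sigma$ on $\Delta$. Finally, $\|G(p)\|_\infty\le\frac32+\alpha\log(1/\sigma)\le\Lambda$.
\end{proof}

Since $G$ is continuous and strictly monotone on a compact convex set, there is a unique $\hat p=\hat p(z_\circ)\in\Delta$ with
\begin{equation}\label{eq:vi}
\ip{G(\hat p)}{p-\hat p}\ge0\qquad\text{for all }p\in\Delta.
\end{equation}
We call $\hat p$ the \emph{proximal point} of the center. Approximate proximal points are enough for convergence.

\begin{lemma}\label{lem:outer}
Let $z_0=(\one/n,0)$. For $t=1,\dots,T$, let $z_t=(p_t,\mathtt y_t)$, where $p_t\in\Delta$ satisfies $\|p_t-\hat p(z_{t-1})\|_1\le e$, and $y^i_t=y^i(p_t)$ is computed with center $z_{t-1}$. Let $(\breve p,\breve{\mathtt y})$ be the average of $z_1,\dots,z_T$ with weights proportional to $\theta^{T-t}$, where $0^0=1$. Put $\mu=(1-\theta)\alpha$ and $\nu=(1-\theta)\beta$. Then
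\[
\avg_if_i(\breve p)+\mu H(\breve p)-\min_{p\in\Delta}\{\mathcal L(p,\breve{\mathtt y})+\mu H(p)\}
\le\frac\nu2+3\Lambda e+\theta^T(\alpha\log n+1).
\]
\end{lemma}

\begin{proof}
Consider Sherman's regularizer $r(p,\mathtt y)=\alpha H(p)+\frac\beta2\avg_i\ip p{(y^i)^2}$. The Hessian of the scalar function $\alpha p\log p+\frac\beta2py^2$ has a positive diagonal and determinant $\beta(\alpha-\beta y^2)\ge0$. Thus $r$ is convex on $\Delta\times\mathcal B^m$, and
\[
V(z,z')\triangleq r(z)-r(z')-\ip{\nabla r(z')}{z-z'}\ge0.
\]

Fix $z=(p,\mathtt y)\in\Delta\times\mathcal B^m$. By~\eqref{eq:vi} and Lemma~\ref{lem:mono}, the operator with center $z_{t-1}$ satisfies $\ip{G(p_t)}{p-p_t}\ge-3\Lambda e$. Equivalently,
\[
\mathcal L(p_t,\mathtt y_t)-\mathcal L(p,\mathtt y_t)\le\ip{\nabla_pr(z_t)-\theta\nabla_pr(z_{t-1})}{p-p_t}+3\Lambda e.
\]
Optimality in~\eqref{eq:y} gives
\[
\mathcal L(p_t,\mathtt y)-\mathcal L(p_t,\mathtt y_t)\le\beta\avg_i\ip{p_ty^i_t-\theta p_{t-1}y^i_{t-1}}{y^i-y^i_t}.
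\]
Apart from $3\Lambda e$, the two right-hand sides add up to
\[
\ip{\nabla r(z_t)-\theta\nabla r(z_{t-1})}{z-z_t}
=(1-\theta)\big(r(z)-r(z_t)\big)+\theta V(z,z_{t-1})-V(z,z_t)-\theta V(z_t,z_{t-1}).
\]
Since $(1-\theta)(r(z)-r(z_t))\le\mu H(p)-\mu H(p_t)+\nu/2$, we obtain
\[
\mathcal L(p_t,\mathtt y)+\mu H(p_t)-\mathcal L(p,\mathtt y_t)-\mu H(p)\le\frac\nu2+3\Lambda e+\theta V(z,z_{t-1})-V(z,z_t).
\]
Multiply by $\theta^{T-t}$ and sum over $t$. The divergences telescope to at most $\theta^TV(z,z_0)\le\theta^T(\alpha\log n+1)$, and the weights sum to at least one. The left side is convex in $z_t$. Apply Jensen's inequality and maximize over $z$.
\end{proof}

\subsection{Computing a Proximal Point from a Sample of Agents}

Fix a precision $\zeta\in(0,1)$, and set
\[
\eta=\frac\beta{320},\qquad k=\Big\lceil8+\frac8{\eta\alpha}\Big\rceil,\qquad S=\Big\lceil\log_2\frac{2\Lambda}\zeta\Big\rceil.
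\]
A \emph{sample} $\Xi$ consists of labels $i_{s,j}\in\{1,\dots,m\}$ and indices $j_s\in\{0,\dots,k-1\}$, for $1\le s\le S$ and $0\le j<k$, all uniform and independent.

The procedure $\Inner(z_\circ,\Xi)$ starts from $w=p_\circ$, runs $S$ epochs, and returns the final $w$. In epoch $s$, every agent rounds $g^i(w)$ entrywise to multiples of $\zeta$, and one network sum gives the average $\tilde g$ of the rounded vectors. Then, from $x_0=w$ and with $i=i_{s,j}$, it computes for $0\le j<k$
\begin{equation}\label{eq:svrg}
x_{j+1}=\argmin_{x\in\Delta}\Big\{\ip{g^i(x_j)-g^i(w)+\tilde g-\alpha\theta\log p_\circ}x+\alpha H(x)+\frac1\eta\KL(x\|x_j)\Big\}.
\end{equation}
The epoch ends by replacing $w$ with $x_{j_s}$.

\begin{lemma}\label{lem:inner}
For every fixed center, $\E\|\Inner(z_\circ,\Xi)-\hat p(z_\circ)\|_1\le4\sqrt{\zeta/\alpha}$.
\end{lemma}

\begin{proof}
Let $\mathcal R(x)=\ip{G(x)-G(\hat p)}{x-\hat p}$ and $v^i(x)=y^i(x)-y^i(\hat p)$. Consider one epoch, conditionally on its starting point $w$. Put
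\[
J_j=J(x_j,\hat p),\qquad \Phi_j=\frac1\eta\KL(\hat p\|x_j)+\alpha J_j,\qquad
d_j=g^i(x_j)-g^i(w)+\bar g(w)-\bar g(\hat p).
\]
Test the optimality condition of~\eqref{eq:svrg} at $\hat p$, and add~\eqref{eq:vi} tested at $x_{j+1}$. Since $\|\tilde g-\bar g(w)\|_\infty\le\zeta$, we get
\[
\ip{d_j}{x_{j+1}-\hat p}+\alpha J_{j+1}\le\frac1\eta\big[\KL(\hat p\|x_j)-\KL(\hat p\|x_{j+1})-\KL(x_{j+1}\|x_j)\big]+2\zeta.
\]
By~\eqref{eq:g}, $\eta\|d_j\|_\infty\le1$. The Gibbs variational formula and the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$ give
\[
\ip{d_j}{x_j-x_{j+1}}-\frac1\eta\KL(x_{j+1}\|x_j)\le\ip{d_j}{x_j}+\frac1\eta\log\ip{x_j}{e^{-\eta d_j}}\le\eta\ip{x_j}{d_j^2}.
\]
Given $x_j$, the mean of $\ip{d_j}{x_j-\hat p}$ is $\mathcal R(x_j)-\alpha J_j$. Therefore
\begin{equation}\label{eq:step}
\E\mathcal R(x_j)\le\E[\Phi_j-\Phi_{j+1}]+\eta\E\ip{x_j}{d_j^2}+2\zeta.
\end{equation}

The vector $d_j$ is $g^i(x_j)-g^i(\hat p)$ minus the centered version of $g^i(w)-g^i(\hat p)$. By~\eqref{eq:g},
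\[
\E\big[\ip{x_j}{d_j^2}\mid x_j\big]\le8\avg_i\ip{x_j}{v^i(x_j)^2}+8\avg_i\ip{x_j}{v^i(w)^2}.
\]
In the last term we change the weights from $x_j$ to $\hat p$. From $x_j\le2\hat p+2(\sqrt{x_j}-\sqrt{\hat p})^2$, $|v^i|\le2$ and~\eqref{eq:J},
\[
\ip{x_j}{v^i(w)^2}\le2\ip{\hat p}{v^i(w)^2}+4J_j.
\]
Together with~\eqref{eq:mono} and $\alpha\ge4\beta$, this yields
\[
\E\big[\ip{x_j}{d_j^2}\mid x_j\big]\le\frac{32}\beta\mathcal R(x_j)+\frac{64}\beta\mathcal R(w).
\]
Also, $\Phi_0\le(1/\eta+\alpha)J_0\le(2/(\eta\alpha)+2)\mathcal R(w)\le k\mathcal R(w)/4$. Averaging~\eqref{eq:step} over $0\le j<k$ now gives
\[
0.9\,\E\mathcal R(x_{j_s})\le(0.25+0.2)\mathcal R(w)+2\zeta,
\]
so $\E\mathcal R(x_{j_s})\le\frac12\mathcal R(w)+3\zeta$. Initially $\mathcal R\le4\Lambda$. After $S$ epochs, $\E\mathcal R(w)\le4\Lambda2^{-S}+6\zeta\le8\zeta$. The claim follows from $\mathcal R(w)\ge\frac\alpha2\|w-\hat p\|_1^2$.
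\end{proof}

\subsection{Algorithm and Main Results}

Lemma~\ref{lem:inner} needs a center that does not depend on the sample, but broadcasting a new sample at every step would be too slow. We therefore round each output on a randomly shifted grid. With high probability, the rounded point is then the same as if the step had been solved exactly.

Choose the parameters
\begin{gather*}
\mu=\max\Big\{\gamma,\frac\varepsilon{4\log n}\Big\},\qquad \nu=\frac{\min\{\varepsilon,\mu\}}4,\qquad \tau=\max\{1,(D\mu\nu)^{-1/3}\},\\
\alpha=\tau\mu,\qquad\beta=\tau\nu,\qquad\theta=1-\frac1\tau,\qquad\sigma=\frac\varepsilon{16n},\qquad
T=\Big\lceil\tau\log\frac{8(\alpha\log n+1)}\varepsilon\Big\rceil,\\
h=\frac\varepsilon{24n\Lambda},\qquad \zeta=\min\Big\{\frac\varepsilon{16},\ \alpha\Big(\frac{h\delta}{8T}\Big)^2\Big\},\qquad K=\Big\lceil\frac{2nT}\delta\Big\rceil.
\end{gather*}
They satisfy~\eqref{eq:cond}. Indeed, if $\tau=1$ then $\beta=\nu\le1$, and otherwise $\mu\nu<1$ and $\beta^2\le\tau^2\mu\nu\le(\mu\nu)^{1/3}<1$.

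For a shift $\omega\in\Omega\triangleq\{0,1/K,\dots,(K-1)/K\}$, let $Q_\omega(w)$ be the Euclidean projection onto $\Delta$ of $h\lfloor w/h+\omega\one\rfloor$. For $w,w'\in\Delta$ and uniform $\omega$,
\begin{equation}\label{eq:round}
\|Q_\omega(w)-w\|_1\le nh,\qquad
\Pr\big[Q_\omega(w)\ne Q_\omega(w')\big]\le\frac{\|w-w'\|_1}h+\frac nK.
\end{equation}
The first bound holds because the projection is nonexpansive in the $2$-norm. The second follows by summing $\Pr[\lfloor a+\omega\rfloor\ne\lfloor b+\omega\rfloor]\le|a-b|+1/K$ over the coordinates.

\begin{algorithm}[ht]
\caption{Distributed WB with one reused sample}\label{alg:main}
\begin{algorithmic}[1]
\STATE Build the tree. Each agent replaces $q_i$ by a distribution within $\varepsilon/8$ of it in the $1$-norm whose entries are multiples of $1/\lceil8n/\varepsilon\rceil$.
\STATE The root draws $\Xi$ and independent uniform shifts $\omega_1,\dots,\omega_T\in\Omega$, and broadcasts them.
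\STATE Each agent named in $\Xi$ broadcasts its $q_i$.
\STATE Set $p_0=\one/n$ and $y^i_0=0$.
\FOR{$t=1,\dots,T$}
\STATE Every agent computes $p_t=Q_{\omega_t}(\Inner(z_{t-1},\Xi))$, using $S$ network sums.
\STATE Every agent computes $y^i_t=y^i(p_t)$, with center $z_{t-1}$, for itself and for the agents in $\Xi$.
\ENDFOR
\STATE Agent $i$ forms the averages $\breve p$ and $\breve y^i$ of Lemma~\ref{lem:outer}, and rounds $\breve y^i$ to $\tilde y^i\in\zeta\mathbb Z^n$.
\STATE After one more network sum, agent $i$ outputs $\breve p$ and $\lambda^i=\tilde y^i-\avg_j\tilde y^j$.
\end{algorithmic}
\end{algorithm}

Every agent knows $q_i$ and $y^i_{t-1}$ for each sampled label $i$. It can thus run the steps~\eqref{eq:svrg} without communication, and all agents obtain the same $p_t$. The main result follows.

\begin{theorem}\label{thm:main}
Let $\gamma\ge0$, $\varepsilon,\delta\in(0,1)$, and $\ell=\log\frac{n(1+\gamma)}{\varepsilon\delta}$. On every connected graph of diameter $D$, Algorithm~\ref{alg:main} stops after
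\[
O\Big(\ell^3\big(D+D^{2/3}\kappa^{1/3}\big)\Big)
\]
rounds and uses messages of $O(n(\ell+\log m))$ bits. All agents output the same $\breve p\in S_1(n)$, and $\sum_i\lambda^i=0$. With probability at least $1-\delta$,
\[
F_\gamma(\breve p)-\min F_\gamma\le\gap(\breve p,\lambda)\le\varepsilon.
\]
\end{theorem}

\begin{proof}
\emph{Reuse of the sample.} Define an ideal sequence $z^\star_t$ by running the algorithm with $\hat p(\cdot)$ in place of $\Inner(\cdot,\Xi)$. The state $z^\star_{t-1}$ depends only on $\omega_1,\dots,\omega_{t-1}$, so $z^\star_{t-1}$, $\Xi$ and $\omega_t$ are independent. By Lemma~\ref{lem:inner} and~\eqref{eq:round},
\[
\Pr\big[Q_{\omega_t}(\Inner(z^\star_{t-1},\Xi))\ne Q_{\omega_t}(\hat p(z^\star_{t-1}))\big]\le\frac{4\sqrt{\zeta/\alpha}}h+\frac nK\le\frac\delta T.
\]
With probability at least $1-\delta$ none of these $T$ events occurs. In that case $z_t=z^\star_t$ for all $t$, by induction. Lemma~\ref{lem:outer} then applies with $e=nh$, and each of the three terms in its bound is at most $\varepsilon/8$.

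\emph{Accuracy.} The terms $\gamma H(q_i)$ cancel in~\eqref{eq:gap}, so
\[
\gap(p,\lambda)=\avg_i\Big[f_i(p)+\gamma H(p)+\max_{x\in S_1(n)}\{\ip{\lambda^i}x-f_i(x)-\gamma H(x)\}\Big].
\]
By Lemma~\ref{lem:lip}, rounding the $q_i$ changes this by at most $\varepsilon/8$. Replacing $\lambda^i$ by $\breve y^i-\avg_j\breve y^j$ changes it by at most $2\zeta\le\varepsilon/8$. After these replacements, the inequality $\ip{\breve y^i}x-f_i(x)\le\phi_i(\breve y^i)$ bounds the gap by
\[
\avg_if_i(\breve p)+\gamma H(\breve p)-\min_{x\in S_1(n)}\{\mathcal L(x,\breve{\mathtt y})+\gamma H(x)\}.
\]
Replacing $\gamma$ by $\mu$ here costs at most $(\mu-\gamma)\log n\le\varepsilon/4$. Replacing $S_1(n)$ by $\Delta$ costs at most $2n\sigma=\varepsilon/8$, because the map $x\mapsto(1-n\sigma)x+\sigma\one$ does not increase $H$ and moves $x$ by at most $2n\sigma$. What remains is at most $3\varepsilon/8$ by Lemma~\ref{lem:outer}. The total is $\varepsilon$.

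\emph{Communication.} The logarithms of $\Lambda$, $1/\zeta$ and $K$ are $O(\ell)$. This gives the message length, as well as $S=O(\ell)$. Also $T=O(\tau\ell)$. Since $\tau^3\ge1/(D\mu\nu)$, we have $1/(\alpha\beta)\le D\tau$, and so $k=O(D\tau)$. Lines 1--3 take $O(D+kS+T)$ rounds, and the $ST+1$ sums take $O(DST)$ rounds. The total is $O(D\tau\ell^2)$. Finally, $\mu\ge\max\{\varepsilon,\gamma\}/(4\log n)$ and $\nu\ge\varepsilon/(16\log n)$, so $\tau\le1+4(\kappa/D)^{1/3}\log^{2/3}n$.
\end{proof}

For $\varepsilon\le\gamma$, Theorem~\ref{thm:main} replaces the factor $(\gamma\varepsilon)^{-1/2}$ of~\cite[Theorem 3]{Uribe} by $(\gamma\varepsilon)^{-1/3}$, and it needs no assumption on the gradients. The theorem allows $\gamma=0$, so rescaling the cost gives the counterpart of~\cite[Theorem 4]{Uribe}.

\begin{corollary}
Let the entries of $M$ lie in $[0,\|M\|_\infty]$. With probability at least $1-\delta$, all agents obtain the same $p$ with $F_0(p)-\min F_0\le\varepsilon$ after
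$\widetilde O\big(D+(D\|M\|_\infty/\varepsilon)^{2/3}\big)$ rounds.
\end{corollary}

\section{A Matching Lower Bound}\label{sec:lower}

We now show that the exponent of $\kappa$ in Theorem~\ref{thm:main} is optimal. We first construct a linear system whose solvability is hard for two parties to decide, and then encode it in a WB instance. The parameters of Section~\ref{sec:results} are not used here, and their letters are reassigned.

\subsection{A Hard Linear System}

We rely on two published results.

\emph{Gap-Hamming}~\cite{CR}. Alice holds $a\in\{\pm1\}^K$ and Bob holds $a'\in\{\pm1\}^K$. The instance is \emph{positive} if $\ip a{a'}\ge\sqrt K$ and \emph{negative} if $\ip a{a'}\le-\sqrt K$. Any protocol with public randomness that distinguishes the two cases with probability $2/3$ exchanges $\Omega(K)$ bits.

\emph{Rigidity}~\cite{GT}. Let $G$ be a symmetric $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries on and above the diagonal, and let $\mathrm{sc}$ be the semicircle law on $[-2,2]$. There is a constant $C_1\ge1$ such that, with probability $1-o(1)$, the number of eigenvalues of $G$ in every interval $I$ is within $L\triangleq\log^{C_1}d$ of $d\,\mathrm{sc}(I)$.

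\begin{lemma}\label{lem:system}
For every large $d$ there are $K=\widetilde\Omega(d^2)$, $N=\widetilde O(d)$, $g=\widetilde\Omega(\sqrt d)$ and $t=O(\log d)$ with the following property. From a Gap-Hamming instance of length $K$, using public randomness and no communication, Alice can form $A\in[-1,1]^{N\times2N}$, and Bob can form $B\in[-1,1]^{N\times2N}$ and $c\in[-1,1]^N$. The entries of $A$ and $B$ are multiples of $2^{-t}$. With probability $1-o(1)$, for all $s\in(0,1]$, the residual $\res_s(z)\triangleq\|Az\|_1+\|Bz-sc\|_1$ satisfies:
\begin{itemize}
\item on a positive instance, $\res_s(z)\le d^{-10}$ for some $z\in[-s,s]^{2N}$;
\item on a negative instance, $\res_s(z)\ge sg-d^{-10}$ for all $z\in[-1,1]^{2N}$.
\end{itemize}
\end{lemma}

\begin{proof}
Unmarked norms are Euclidean or spectral, and ``whp'' means with probability $1-o(1)$.

\emph{Step 1: counting eigenvalues.} Let $K=\lfloor(c_1d/L)^2\rfloor$ for a small constant $c_1>0$. With public independent copies $G_1,\dots,G_K$ of $G$, set
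\[
P_A=\frac1{\sqrt{2K}}\sum_la_lG_l,\qquad P_B=\frac1{\sqrt{2K}}\sum_la'_lG_l-I,\qquad P=P_A+P_B.
\]
Then $P$ has the law of $\varsigma G-I$, where $\varsigma^2=1+\ip a{a'}/K\le2$. On $[\frac12,\frac32]$, the semicircle law dilated by $\varsigma$ has density at most $4/\pi$, since it has no mass there if $\varsigma<\frac14$. By rigidity, whp
\begin{equation}\label{eq:count}
P\text{ has at most }3d\eta+L\text{ eigenvalues in }[-\eta,\eta],\quad\text{for all }\eta>0.
\end{equation}
Put $\eta_*=L/d$ and $k=\lfloor d\,\mathrm{sc}([1,2])\rfloor$. Let $E_+$ and $E_-$ be the spectral subspaces of $P$ for $[\eta_*,4]$ and $[-4,-\eta_*]$. The interval between $1$ and $1/\varsigma$ has semicircle mass $\Omega(K^{-1/2})$, which is at least $7L/d$ if $c_1$ is small. Rigidity and~\eqref{eq:count} at $\eta_*$ lose at most $5L$ eigenvalues. Thus whp
\begin{equation}\label{eq:dims}
\dim E_+\ge k+L\ \text{ on a positive instance},\qquad \dim E_-\ge d-k+1\ \text{ on a negative one}.
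\end{equation}
If $\varsigma=0$, then $P=-I$ and these claims are immediate. In Steps 3 and 4 we condition on a matrix $P$ satisfying~\eqref{eq:count} and~\eqref{eq:dims}.

\emph{Step 2: the system.} Let $\nu=\lceil20\log d\rceil$ and $\eta_j=4\cdot2^{-j/\nu}$. Let $J=O(\log^2d)$ be the first index with $\eta_J\le\eta_*/2$. Following Newman~\cite{Newman}, define
\[
r_j(\lambda)=\prod_{l=0}^{j-1}\frac{\eta_l-\lambda}{\eta_l+\lambda}.
\]
We have $|r_j|\le1$ on $[0,4]$. If $\lambda\in[2\eta_j,4]$, then $\nu$ indices $l<j$ satisfy $\eta_l\in(\lambda/2,\lambda]$, and so $|r_j(\lambda)|\le3^{-\nu}\le d^{-20}$. Summing over the eigenvalues $\lambda\in[-4,4]$ of $P$ and using~\eqref{eq:count}, we get
\begin{equation}\label{eq:trace}
\sum_\lambda r_j(|\lambda|)^2=O(d\eta_j),\qquad 0\le j\le J.
\end{equation}
Let $Q$ be a public $k\times d$ standard Gaussian matrix, independent of $P$. Take unknowns $u=(u_0,\dots,u_J)\in\R^N$, with $N=(J+1)d$, and write $x_j=\sqrt{\eta_j}\,u_j$. Consider the equations
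\begin{equation}\label{eq:system}
d^{-1/2}Qx_0=d^{-1/2}e_1,\qquad \eta_j^{-1/2}\big[(\eta_jI+P)x_{j+1}-(\eta_jI-P)x_j\big]=0\quad(0\le j<J).
\end{equation}
After padding with zero rows they read $(A_0+B_0)u=c_0$, with $N\times N$ matrices. Here $A_0$ collects the terms containing $P_A$, so Alice knows $A_0$ and Bob knows $B_0$. We have $\|c_0\|=d^{-1/2}$. Both matrices are block bidiagonal, and the standard norm bounds for Gaussian matrices give $\|A_0\|,\|B_0\|=O(1)$ whp.

\emph{Step 3: positive instances.} Let $x_0$ be the solution of $Qx_0=e_1$ of least norm in $E_+$. Then $\|x_0\|^{-1}$ is the distance from the first row of $Q|_{E_+}$ to the span of the other rows. Its square is chi-squared with at least $L$ degrees of freedom, so $\|x_0\|\le1$ whp. The vectors $x_j=r_j(P)x_0$, defined within $E_+$, solve~\eqref{eq:system}. The direction of $x_0$ is uniform in $E_+$, and $\dim E_+=\Omega(d)$. Hence~\eqref{eq:trace} gives $\E[\|u_j\|^2/\|x_0\|^2]=O(1)$. By Markov's inequality, whp
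\begin{equation}\label{eq:pos}
(A_0+B_0)u=c_0\quad\text{for some $u$ with }\|u\|^2\le J\log d.
\end{equation}

\emph{Step 4: negative instances.} Since $\dim E_-^\perp<k$, we can choose $v\in\R^k$ uniformly among the unit vectors orthogonal to $Q(E_-^\perp)$. The vector $v$ is uniform on the sphere and independent of $Q|_{E_-}$. Thus $y_0=Q^Tv$ is a standard Gaussian vector in $E_-$, and whp $|v_1|\ge1/(\sqrt d\log d)$. Working within $E_-$, let $y_j=r_j(-P)y_0$, and define multipliers for the equations~\eqref{eq:system} by
\[
y=\Big(\sqrt d\,v,\ \big(\sqrt{\eta_j}\,(\eta_jI-P)^{-1}y_j\big)_{0\le j<J}\Big).
\]
Then $\ip y{c_0}=v_1$. For every $u$,
\[
\ip y{(A_0+B_0)u}=\ip{y_0}{x_0}+\sum_{j<J}\big(\ip{y_{j+1}}{x_{j+1}}-\ip{y_j}{x_j}\big)=\ip{y_J}{x_J}.
\]
Because $2\eta_J\le\eta_*$, we have $\|y_J\|\le d^{-20}\|y_0\|\le d^{-19}$ whp. Also $\|y\|\ge1$, and~\eqref{eq:trace} gives
\[
\E\|y\|^2\le d+\sum_{j<J}\eta_j^{-1}\E\|y_j\|^2=O(dJ).
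\]
Apply Markov's inequality, normalize $y$, and change its sign if needed. Whp we obtain a unit vector $y$ with
\begin{equation}\label{eq:neg}
\ip y{c_0}\ge g_0\triangleq\frac1{d\sqrt J\log^{3/2}d},\qquad\|(A_0+B_0)^Ty\|\le d^{-19}.
\end{equation}

\emph{Step 5: making the entries small.} Let $O$ and $O'$ be public independent Haar orthogonal matrices of orders $N$ and $2N$. Let $\rho=\sqrt d/\log^{C_2}d$ for a large constant $C_2$, and set
\[
A=\rho\,O\,[A_0,\,-I]\,O'^T,\qquad B=\rho\,O\,[B_0,\,I]\,O'^T,\qquad c=\rho^2Oc_0.
\]
Except with probability $N^{-3}$, a Haar rotation of a fixed unit vector has all its entries bounded by a constant times $\sqrt{\log N/N}$. So whp all entries of $A$, $B$ and $c$ lie in $[-1,1]$; otherwise a player uses zero data. The same bound holds whp for $z^*=\rho O'(u,A_0u)$ in case~\eqref{eq:pos}, and for $\rho Oy$ in case~\eqref{eq:neg}. In the first case, $\res_s(sz^*)=0$. In the second, for $z\in[-1,1]^{2N}$,
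\[
\res_s(z)\ge\ip{\rho Oy}{sc-(A+B)z}\ge s\rho^3g_0-\rho^2d^{-19}\sqrt{2N}.
\]
Take $g=\rho^3g_0$. Finally, truncate the entries of $A$ and $B$ to $t=\lceil20\log_2d\rceil$ binary places. This changes the residuals by at most $4N^2d^{-20}$.
\end{proof}

\subsection{Reduction to the Wasserstein Barycenter Problem}

\begin{theorem}\label{thm:lower}
There is a constant $C$ such that the following holds for all sufficiently small $\varepsilon>0$ and all $0\le\gamma\le1/(4\log(1/\varepsilon))$. There exist $m,n\le1/\varepsilon$, a symmetric matrix $M\in\{0,1\}^{n\times n}$, and a tree of diameter three on $m$ nodes with this property. Suppose that a randomized algorithm uses messages of at most $bn$ bits, $b\ge1$, and that on every input, with probability at least $2/3$, agent $1$ outputs $p$ with $F_\gamma(p)-\min F_\gamma\le\varepsilon$. Then its worst-case number of rounds is at least
\[
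\frac{\kappa^{1/3}}{b\log^C(1/\varepsilon)}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:system} with $d=\lfloor\kappa^{1/3}/\log^{C_3}(1/\varepsilon)\rfloor$, for a large constant $C_3$, and with $s=\varepsilon\sqrt\kappa$. For small $\varepsilon$ we have
\[
\varepsilon^{-1/4}\le d\le\varepsilon^{-2/3},\qquad \sqrt\varepsilon\le s\le1,\qquad \gamma s^2\le\varepsilon.
\]

\emph{Step 1: equations with unit coefficients.} Introduce unknowns $\xi^e_{jl}$ for $1\le j\le2N$, $0\le l\le t$ and $1\le e\le4$. Let $\mathcal U$ be their index set, and write $\xi(S)=\sum_{u\in S}\xi_u$. The \emph{encoding} of $z\in\R^{2N}$ is
\[
\xi^1_{jl}=\xi^2_{jl}=-\xi^3_{jl}=-\xi^4_{jl}=2^{-l}z_j,
\]
and it satisfies $\xi(\mathcal U)=0$. Each of the $2N$ equations $Az=0$, $Bz=sc$ becomes an equation $\xi(S)=\beta$ with $|\beta|\le1$. To form $S$, expand the absolute value of the $j$-th coefficient in binary. For each nonzero digit $l$, include $\xi^1_{jl}$ if the coefficient is positive and $\xi^3_{jl}$ if it is negative. Call these the \emph{dense} equations.

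There are $m=6N$ agents, and each holds a list of equations on pairwise disjoint sets. Each dense equation is the whole list of one agent. Each of the following four public lists is held by $N$ agents:
\[
\{\xi^1_{jl}+\xi^3_{jl}=0\}_{j,l},\qquad
\{\xi^2_{jl}+\xi^3_{jl}=0\}_{j,l},\qquad
\{\xi^3_{j,l-1}+\xi^1_{jl}+\xi^2_{jl}=0\}_{j,\,l\ge1},\qquad \emptyset.
\]
For any $\xi$, let $\mathcal E(\xi)$ be the sum of the absolute residuals of all equations of all agents. Let $\mathcal E_0$ be this sum over one copy of each public list, and put $z_j=\xi^1_{j0}$.

The quantity $2\xi^1_{jl}-\xi^1_{j,l-1}$ is a signed sum of four public residuals: two from the first list, and one each from the second and third. Each residual is used at most twice over all $j,l$. The errors $\epsilon_{jl}=\xi^1_{jl}-2^{-l}z_j$ thus satisfy $\epsilon_{j0}=0$ and
\[
\sum_{j,l}|\epsilon_{jl}|\le\sum_{j,\,l\ge1}|2\epsilon_{jl}-\epsilon_{j,l-1}|\le2\mathcal E_0.
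\]
It follows that $\sum_{j,l}|\xi^3_{jl}+2^{-l}z_j|\le3\mathcal E_0$. So the left side of each dense equation is within $5\mathcal E_0$ of its value at the encoding of $z$. There are $2N$ dense equations, and $\mathcal E(\xi)$ counts $\mathcal E_0$ exactly $N$ times. Hence
\begin{equation}\label{eq:decode}
\res_s(z)\le10\,\mathcal E(\xi).
\end{equation}

\emph{Step 2: the cost and the distributions.} Create a \emph{hub} $h$ for each equation in the public lists, and let $\Gamma_h$ be the set of its unknowns. Create two more hubs with $\Gamma_h=\mathcal U$: one shared by all dense equations, and a spare hub $h_0$. The support consists of the elements of $\mathcal U$, the hubs, and the \emph{pairs} $(h,u)$ with $u\in\Gamma_h\cup\{h\}$. The cost between a pair and either of its members is $0$. All other entries of $M$ are $1$. Put $w_h=2|\Gamma_h|$ and $Z=|\mathcal U|+\sum_hw_h$. The matrix $M$ does not depend on the instance, and $m$, $n$ and $Z$ are $\widetilde O(d)$. In particular $m,n\le1/\varepsilon$.

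Write an agent's list as $\{\xi(S_h)=\beta_h\}_{h\ne h_0}$, with $S_h=\emptyset$ and $\beta_h=0$ at unused hubs. Let $S_{h_0}$ contain the remaining unknowns, and let $\beta_{h_0}=-\sum_{h\ne h_0}\beta_h$. The agent's distribution is
\[
q(h,u)=\frac2Z\quad(u\in S_h),\qquad q(h,h)=\frac{w_h-|S_h|+\beta_h}Z,
\]
and zero elsewhere. It is nonnegative because $|\beta_h|\le1$, and its mass is one.

\emph{Step 3: a small transport cost gives a small residual.} For $p\in S_1(n)$, set $\xi_u=\min\{Zp_u-1,1\}\in[-1,1]$, and let $z(p)$ be the vector $z$ of Step 1. Fix an agent, and delete the entries of cost $1$ from an optimal plan for $\W_{0,q}(p)$. The rest has marginals $p'\le p$ and $q'\le q$ with
\[
\|p-p'\|_1=\|q-q'\|_1=\W_{0,q}(p).
\]
Each $u\in\mathcal U$ belongs to exactly one pair in the support of $q$. Hence $Zp'_u\le2$, and $Zp'_u-1\le\xi_u\le Zp_u-1$. Let $\Pi_h$ be the set of pairs containing $h$. Then
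\[
p'_h+p'(S_h)=q'(\Pi_h),\qquad Zq(\Pi_h)=w_h+|S_h|+\beta_h.
\]
Combining these relations gives
\[
\sum_h\big|\xi(S_h)-\beta_h+Zp_h-w_h\big|\le Z\|p-p'\|_1+Z\|q-q'\|_1=2Z\,\W_{0,q}(p).
\]
One sixth of the agents hold the empty list, so their transport cost is at most $6F_0(p)$. For them the last display gives $\sum_{h\ne h_0}|Zp_h-w_h|\le12ZF_0(p)$. Summing the display over all agents now gives $\mathcal E(\xi)\le14ZmF_0(p)$. By~\eqref{eq:decode},
\begin{equation}\label{eq:sound}
\res_s(z(p))\le140\,Zm\,F_0(p).
\end{equation}

\emph{Step 4: on positive instances, near-minimizers have a small transport cost.} Define
\[
\Psi_q(p)=\W_{\gamma,q}(p)-\gamma H(q)+\frac{2\gamma|\mathcal U|}Z\log2.
\]
The average $\Psi=\avg_i\Psi_{q_i}$ differs from $F_\gamma$ by a constant. For $\gamma>0$ and $X\in U(p,q)$, the Gibbs formula applied to each column gives
\[
\tfrac12\ip MX+\gamma\big(H(X)-H(q)\big)\ge-\gamma\sum_jq_j\log\sum_le^{-M_{lj}/(2\gamma)}
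\ge-\frac{2\gamma|\mathcal U|}Z\log2-\gamma ne^{-1/(2\gamma)}.
\]
Here we used that a column $(h,u)$ with $u\in\mathcal U$ has two zero costs and a column $(h,h)$ has one. By the assumption on $\gamma$, we have $\gamma ne^{-1/(2\gamma)}\le\varepsilon$. Therefore
\begin{equation}\label{eq:psi}
\Psi(p)\ge\tfrac12F_0(p)-\varepsilon\qquad\text{for all }p,
\end{equation}
which also holds for $\gamma=0$.

On a positive instance, let $\xi\in[-s,s]^{\mathcal U}$ encode the vector supplied by Lemma~\ref{lem:system}. Define $p^\circ$ by $Zp^\circ_u=1+\xi_u$ and $Zp^\circ_h=w_h$, with no mass on the pairs. For a given agent, obtain $\tilde q$ from $q$ by replacing each $\beta_h$ with $\xi(S_h)$. This is a distribution, and $\|q-\tilde q\|_1\le2d^{-10}$.

There is a plan of zero linear cost from $p^\circ$ to $\tilde q$. For $u\in S_h$, the pair $(h,u)$ receives $(1+\xi_u)/Z$ from $u$ and $(1-\xi_u)/Z$ from $h$. The remaining mass of $h$ goes to $(h,h)$. The entropy of the split $(1\pm\xi_u)/2$ is at least $\log2-\xi_u^2$, and $2|\mathcal U|\le Z$. So $\Psi_{\tilde q}(p^\circ)\le\gamma s^2\le\varepsilon$. By Lemma~\ref{lem:lip}, $\Psi(p^\circ)\le\varepsilon+d^{-10}\le2\varepsilon$. By~\eqref{eq:psi}, every $\varepsilon$-minimizer $p$ of $F_\gamma$ then satisfies $F_0(p)\le8\varepsilon$.

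\emph{Step 5: the protocol.} We have $Zm\varepsilon/(sg)=\widetilde O(d^{3/2})/\sqrt\kappa$, which tends to zero if $C_3$ is large. Also $sg\ge d^{-2}$. On the event of Lemma~\ref{lem:system}, it follows from~\eqref{eq:sound} that an $\varepsilon$-minimizer has $\res_s(z(p))\le sg/4$ on a positive instance. On a negative instance, every $p$ has $\res_s(z(p))\ge3sg/4$.

Let the network consist of two stars on $3N$ nodes each, with adjacent centers. Put agent $1$ and the agents holding rows of $A$ in the first star, and the agents holding rows of $B$ in the second. Alice and Bob can simulate $R$ rounds by exchanging the $O(Rbn)$ bits that cross the central edge. Alice then sends $z(p)$ and $\|Az(p)\|_1$, with $O(\log d)$ bits per number, and Bob compares the residual with $sg/2$.

This test accepts a positive instance with probability at least $2/3-o(1)$, and a negative one with probability $o(1)$. Two independent runs therefore solve Gap-Hamming. Hence
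\[
O(Rbn)+\widetilde O(d)\ge\Omega(K)=\widetilde\Omega(d^2).
\]
Since $n=\widetilde O(d)$, we conclude that $R=\widetilde\Omega(d/b)$.
\end{proof}

On these instances, Algorithm~\ref{alg:main} with $\delta=1/3$ has $b=O(\log(1/\varepsilon))$, so Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to logarithmic factors. The choice $\gamma=1/(4\log(1/\varepsilon))$ has a further consequence. With messages of this size, no algorithm has a round bound that is polynomial in $D$, $1/\gamma$ and $\log(mn/\varepsilon)$.

\section{Discussion and Conclusions}\label{sec:conclusions}

A Wasserstein barycenter can be computed over any connected network in $\widetilde O(D+D^{2/3}\kappa^{1/3})$ rounds, with messages of $\widetilde O(n)$ bits. In the worst case over networks of bounded diameter, the round complexity is $\varepsilon^{-2/3}$ without regularization, and $(\gamma\varepsilon)^{-1/3}$ for $\varepsilon\le\gamma\le1/(4\log(1/\varepsilon))$, up to logarithmic factors.

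The improvement concerns communication only. Each agent solves many convex programs between messages, whereas a step of the method in~\cite{Uribe} has a closed form. The algorithm is also randomized, uses labels and a spanning tree, and discloses the sampled distributions to all agents.

Several questions remain open. We have not shown that the factor $D^{2/3}$ is necessary when $D$ grows. The lower bound uses a cost matrix that does not come from a metric, and geometric costs may allow fewer rounds. It is also unknown whether the same bound can be reached with closed-form local steps, or on graphs that change with time.

\end{document}
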